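# A Separation Between Bhattacharyya Rejection and Chow's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a joint ideal distribution leads to a rejector that thresholds the Bhattacharyya divergence of skew $1-1/\lambda$ between true and predicted class-probabilities. This rejector differs from Chow's Rule for the log-loss. In this paper, we ask whether it is Chow's Rule for some other proper loss, which may be tailored to the threshold $\kappa$. With two labels, it is if and only if $\kappa\ge(\log 2)/\lambda$. With three or more labels, it never is. This follows from a new characterization of the log-loss: it is the only proper loss for which even one nontrivial level set of the regret respects data processing. Finally, we determine how well Chow's Rule can approximate the Bhattacharyya rejector on $L$ labels. The necessary gap between thresholds is $(\log L)/(\lambda N)+O(1)$, for an explicit integer $N$ depending on $\kappa$ and $\lambda$.

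## 1 Introduction

A rejector decides on which inputs a model should abstain [4]. Consider a classification task with inputs $\mathcal X$, labels $\mathcal Y=[L]$, data distribution $\mathrm P$ and Bayes posterior $\pi^\star(x)$. A fixed model predicts class-probabilities $\pi(x)$, and a prediction $q$ incurs loss $\ell_y(q)$ on label $y$. If rejected inputs are passed to the Bayes posterior at a cost $c>0$, one obtains the model cascade objective [7, 10]

$$
\min_{r\colon\mathcal X\to\{0,1\}}\ \mathbb E_{\mathrm P}\big[(1-r(\mathsf X))\,\ell_{\mathsf Y}(\pi(\mathsf X))+r(\mathsf X)\,\ell_{\mathsf Y}(\pi^\star(\mathsf X))\big]+c\cdot \mathrm P[r(\mathsf X)=1]. \tag{1}
$$

Its solution is *Chow's Rule*, which rejects when the model's excess conditional risk is at least $c$.

Rejectors can also be derived from *ideal distributions*, which reweight the data towards examples on which the model does well. Reweighting only the inputs, under a Kullback-Leibler (KL) penalty, recovers Chow's Rule [11]. Soen [10] reweights inputs and labels jointly. For the excess log-loss and a penalty weight $\lambda>1$, the resulting rejector depends on $p=\pi^\star(x)$ and $q=\pi(x)$ through

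$$
r_{\mathrm B}(p,q;\kappa)=[\![\,\mathrm B(p\|q)\ge\kappa\,]\!],\qquad \mathrm B=-\log \mathrm{BC},\qquad \mathrm{BC}(p\|q)=\sum_y p_y^{\beta}q_y^{1-\beta}. \tag{2}
$$

Here $\beta=1-1/\lambda$, and $[\![\cdot]\!]$ is the indicator of a predicate. The function $\mathrm B$ is the skewed Bhattacharyya divergence.

The known comparisons with Chow's Rule are one-sided and keep the loss fixed. With a matched cost, Chow's Rule for the log-loss rejects whenever (2) does [10]. A similar inclusion holds for deferral to an expert, under a tilted posterior [12]. This leaves open whether joint ideal distributions give a new kind of rejector at all, since (2) might solve (1) for a different loss.

A partial answer comes from characterizations of the KL divergence. Up to scale, it is the only $f$-divergence on the simplex that is also a Bregman divergence [1, 6]. For $L\ge3$, Jiao et al. [6] show that it is the only Bregman divergence invariant under sufficient statistics. Harremoës [5] extends this to non-differentiable regrets and shows that the data processing inequality is an equivalent condition. However, these theorems assume a property of the divergence at all of its values. A rejector reveals only one level set, and the loss may change with $\kappa$.

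In this paper, we settle the question for all $L$, $\lambda$ and $\kappa$, over all proper losses. For two labels, the answer changes at $\kappa=(\log2)/\lambda$ (Theorem 1). For more labels, we strengthen the data processing characterization of the KL divergence so that it needs only one level set (Theorem 2), and this rules out every proper loss. We then find the best approximation of (2) by Chow's Rule, up to an additive constant (Theorem 3).

## 2 Chow's Rule and Proper Losses

Let $\triangle_L$ be the set of strictly positive probability vectors on $[L]$, which is the range of the softmax. A loss is any map $\ell\colon\triangle_L\to\mathbb R^L$. Its Bayes risk and regret are

$$
H(p)=\langle p,\ell(p)\rangle,\qquad R(p,q)=\langle p,\ell(q)\rangle-H(p).
$$

The loss is *proper* if $R\ge0$, that is, if the Bayes posterior in (1) is an optimal prediction. It is *strictly proper* if also $R(p,q)>0$ for $p\ne q$. We do not assume continuity, symmetry or strictness. Minimizing (1) pointwise gives Chow's Rule,

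$$
r_\ell(p,q;c)=[\![\,R(p,q)\ge c\,]\!].
$$

*Example 1.* The log-loss $\ell_y(q)=-\log q_y$ has the Shannon entropy $\mathrm{Ent}$ as its Bayes risk and $\mathrm{KL}(p\|q)$ as its regret. Any decision problem also gives a proper loss, by charging the cost of an action that is optimal under $q$. This includes the zero-one and cost-sensitive losses.

We use three standard facts about proper losses [8, 9].

- **(F1)** $H$ is concave, and hence locally Lipschitz. The vector $\ell(q)$ is a supergradient of $H$ at $q$.
- **(F2)** $R(\cdot,q)$ is convex and continuous, and it vanishes at $q$. Hence $R((1-s)p+sq,q)\le(1-s)R(p,q)$ for $s\in[0,1]$.
- **(F3)** Along a line $m(t)=m(0)+td$, the function $G(t)=-\langle d,\ell(m(t))\rangle$ is non-decreasing, and
$$R(m(x),m(z))=\int_z^x\big(G(t)-G(z)\big)\,\mathrm dt.$$
For $L=2$ and $m(t)=(t,1-t)$, every non-decreasing $G\colon(0,1)\to\mathbb R$ arises from a proper loss. The loss is continuous exactly where $G$ is.

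**Definition 1.** A proper loss $\ell$ *realizes* $r_{\mathrm B}(\cdot\,;\kappa)$ if $r_{\mathrm B}(\cdot\,;\kappa)=r_\ell(\cdot\,;c)$ on $\triangle_L\times\triangle_L$ for some $c>0$.

Equivalently, the Bhattacharyya rejector minimizes (1) for every task and model with values in $\triangle_L$. Ties cause no ambiguity. By (F2), a pair with $R=c$ is a limit of pairs with $R>c$, and the set $\{\mathrm B\ge\kappa\}$ is closed.

Throughout, $\lambda>1$ and $\kappa>0$ are fixed, and we write

$$
\varepsilon=1-e^{-\kappa/\beta}.
$$

Since $\mathrm{BC}((1-t)q+tq'\,\|\,q)=(1-t)^\beta$ when $q'$ and $q$ have disjoint supports, $\varepsilon$ is the amount of unpredicted probability mass at which rejection begins.

## 3 Rejection with Two Labels

With two labels, a realizing loss exists exactly when the threshold is large enough.

**Theorem 1.** *Let $L=2$. Some proper loss realizes $r_{\mathrm B}(\cdot\,;\kappa)$ if and only if*

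$$
\kappa\ \ge\ \frac{\log2}{\lambda}.
$$

*If the inequality is strict, the loss can be chosen continuous and strictly proper. At equality, every realizing loss is discontinuous at $q=(\frac12,\frac12)$.*

The critical value equals $\sup_p \mathrm B(p\,\|\,(\frac12,\frac12))$. Thus the binary Bhattacharyya rejector is a Chow's Rule exactly when it never rejects the uniform prediction.

The proof constructs the loss as the fixed point of a contraction. Above the critical value, the weight $\mathrm dG$ of the loss can be prescribed as any symmetric probability measure on $[e^{-\lambda\kappa},1-e^{-\lambda\kappa}]$. An infinite-dimensional family of losses then shares the same rejector. In particular, one level set of the regret does not in general determine the loss up to scale.

## 4 Connection to the Log-Loss

With more labels, one qualitative property of $r_{\mathrm B}$ already prevents its realization.

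**Definition 2.** A *channel* is an $L\times L$ column-stochastic matrix $W$ with no zero row. A rejector $r$ is *monotone* if $r(Wp,Wq)\le r(p,q)$ for all channels $W$ and all $p,q\in\triangle_L$.

That is, an accepted prediction stays accepted if the same label noise is applied to both it and the posterior. Thresholding any divergence that satisfies the data processing inequality gives a monotone rejector.

**Theorem 2.** *Let $L\ge3$ and let $\ell$ be a proper loss. Suppose that, for a single cost $c>0$, the rejector $r_\ell(\cdot\,;c)$ is monotone and rejects at least one pair. Then there are $k>0$ and $b\in\mathbb R^L$ such that*

$$
\ell_y(q)=-k\log q_y+b_y\qquad\text{for all }y\in[L],\ q\in\triangle_L.
$$

The data processing inequality for $R$ says that $r_\ell(\cdot\,;c)$ is monotone for every $c$. Under that hypothesis, the conclusion is due to [6, Theorem 4] and [5, Theorem 2]. We borrow from [6] the idea of restricting $H$ to lines through a vertex. One level set initially controls these restrictions only near the boundary of the simplex, and the proof has to extend this control to the interior. Both earlier papers also treat the weaker hypothesis of sufficiency, for which we do not claim a single-threshold version.

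**Corollary 1.** *For $L\ge3$, no proper loss realizes $r_{\mathrm B}(\cdot\,;\kappa)$, for any $\lambda>1$ and $\kappa>0$.*

The restriction $L\ge3$ in Theorem 2 is necessary, as Theorem 1 shows.

## 5 Approximation through Chow's Rule

When realization fails, one can still try to fit Chow's Rule between two Bhattacharyya rejectors:

$$
r_{\mathrm B}(\cdot\,;K)\ \le\ r_\ell(\cdot\,;c)\ \le\ r_{\mathrm B}(\cdot\,;\kappa). \tag{3}
$$

The left inequality is the one proved in [10] for the log-loss, with $c=\lambda K$. The right inequality asks that Chow's Rule be the less aggressive of the two, and the log-loss violates it at every cost (see Appendix C). Let $K_L$ be the infimum of all $K$ for which some proper loss on $L$ labels and some $c>0$ satisfy (3).

**Theorem 3.** *Let $N=\big\lceil 1/(e^{\kappa/\beta}-1)\big\rceil$, which is the largest integer with $N\varepsilon<1$. As $L\to\infty$,*

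$$
K_L=\frac{\log L}{\lambda N}+O(1),
$$

*where the $O(1)$ term is bounded in terms of $\lambda$ and $\kappa$ only.*

Hence any Chow's Rule that accepts everything $r_{\mathrm B}(\cdot\,;\kappa)$ accepts must also accept a pair with $\mathrm{BC}(p\|q)=O(L^{-1/(\lambda N)})$. For large $L$, this is a prediction that has almost no overlap with the posterior.

The coefficient of $\log L$ is a step function of $\kappa$. It is asymptotic to $\kappa/(\lambda-1)$ as $\kappa\to0$, and it equals $1/\lambda$ once $\kappa\ge\beta\log2$. The loss that attains it replaces the logarithm by a staircase with $N$ steps.

Surrogate regret bounds, such as those of Bao and Takatsu [2], bound a distance in terms of the regret of a given proper loss. They correspond to the left half of (3). Theorem 3 imposes both halves and optimizes over all proper losses. Its upper bound uses a truncation of likelihood ratios, a familiar device in comparisons of the KL and Hellinger divergences (see, e.g., [3]).

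# Appendix

## A Proof of Theorem 1

We identify a distribution with its first coordinate and a proper loss with the function $G$ in (F3). Put $a=e^{-\lambda\kappa}$, so that the condition in the theorem is $a\le\frac12$.

**The rejection boundary.** For $p>q$, let $u=p/q$ and $v=(1-p)/(1-q)$. Then

$$
\partial_p\mathrm{BC}=\beta(u^{\beta-1}-v^{\beta-1})<0,\qquad \partial_q\mathrm{BC}=(1-\beta)(u^\beta-v^\beta)>0.
$$

Also $\mathrm{BC}(1\|q)=q^{1/\lambda}$ and $\mathrm{BC}(p\|0)=(1-p)^\beta$. Hence a pair with $p>q$ is rejected exactly when $q<a$ and $p\ge T(q)$, where $T\colon(0,a)\to(\varepsilon,1)$ is a smooth increasing bijection with $T(q)>q$. The case $p<q$ follows by swapping the labels.

Let $\nu(\mathrm dt)=\mathrm dt/(t(1-t))$. Evaluating $u$ and $v$ at $p=T(q)$, define

$$
\omega(q)=\nu([q,T(q)])=\log\frac uv,\qquad \theta(q)=\frac{q(1-q)\,T'(q)}{T(q)-q}\,\omega(q)=\frac{T'(q)\,\omega(q)}{u-v}.
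$$

Write $S(t)=\sinh(t/2)/(t/2)$, which is increasing and greater than $1$ for $t>0$. Implicit differentiation gives $T'=\sqrt{uv}\,S(\beta\omega)/S((1-\beta)\omega)$, and we have $u-v=\sqrt{uv}\,\omega S(\omega)$. Therefore

$$
\theta=\frac{S(\beta\omega)}{S((1-\beta)\omega)\,S(\omega)}\le\frac1{S((1-\beta)\omega)}.
$$

The function $\omega$ is positive and continuous, and it tends to $\infty$ at both ends of $(0,a)$. So $\inf\omega>0$ and $\bar\theta:=\sup\theta<1$.

By (F3),

$$
R(T(q),q)=\int_q^{T(q)}G(t)\,\mathrm dt-(T(q)-q)\,G(q). \tag{4}
$$

If $G$ is locally Lipschitz on $(0,a)$, then so is (4). Its derivative is then $T'(q)\big(G(T(q))-G(q)\big)-(T(q)-q)G'(q)$ almost everywhere. This vanishes exactly when

$$
q(1-q)\,G'(q)=\theta(q)\,\frac{G(T(q))-G(q)}{\omega(q)}. \tag{5}
$$

**Necessity.** Suppose that $G$ realizes the rejector at cost $c$. By continuity in $p$, expression (4) equals $c$ on $(0,a)$. Solving (4) for $G(q)$, and swapping the labels, shows that $G$ is continuous on $U=(0,a)\cup(1-a,1)$. If $a>\frac12$, then $U=(0,1)$. Both negative claims of the theorem therefore follow once we rule out that $a\ge\frac12$ and $G$ is continuous on $(0,1)$.

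In that case, solving (4) again shows that $G$ is $C^1$ on $U$, and (5) holds throughout $(0,a)$. Moreover $G$ is bounded. Indeed, for $q<\varepsilon/2$ we have $T(q)>\varepsilon$, so (F3) gives $c\ge\frac\varepsilon2\big(G(\varepsilon/2)-G(q)\big)$. The same argument applies near $1$.

Let $w(q)=q(1-q)G'(q)\ge0$ on $U$. As $G$ is continuous and $U$ omits at most one point, $\mathrm dG=w\,\mathrm d\nu$. By (5) and its mirror image, $w$ tends to $0$ at the boundary of $U$. So $w$ attains its maximum on $U$, say at a point of $(0,a)$. The fraction in (5) is a $\nu$-average of $w$, and hence $\max w\le\bar\theta\max w$. It follows that $w=0$ and $R=0$, contradicting $c>0$.

**Sufficiency.** Let $a\le\frac12$, and let $\mu_0$ be a probability measure on $[a,1-a]$ that is symmetric about $\frac12$. Given a bounded measurable $w\ge0$ on $(0,a)$, extend it by $w(1-q)=w(q)$ and by zero on $[a,1-a]$. Put $\mu_w=\mu_0+w\nu$ and

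$$
(\Psi w)(q)=\theta(q)\,\frac{\mu_w([q,T(q)])}{\omega(q)},\qquad q\in(0,a).
$$

Since $\inf\omega>0$, the map $\Psi$ preserves this class of functions. It is a $\bar\theta$-contraction in the supremum norm, so it has a fixed point $w$.

Let $G$ be a distribution function of $\mu_w$ with $G(1-q)=-G(q)$. It is locally Lipschitz on $(0,a)$ and satisfies (5) almost everywhere. Hence $R(T(q),q)$ equals a constant $c$. For $q$ near $a$, the interval $(q,T(q))$ contains $[a,1-a]$, so $c>0$.

Now let $p>q$. If $q<a$, then (F2) shows that $R(p,q)\ge c$ exactly when $p\ge T(q)$. If $q\ge a$, choose $q'<a$ with $T(q')>p$. Then $R(p,q)\le R(p,q')<c$ by (F3). The case $p<q$ follows by symmetry, so $G$ realizes the rejector.

Finally, $c>0$ forces $\mu_w([q,T(q)])>0$, so $w>0$ on $(0,a)$. If $a<\frac12$ and $\mu_0$ is uniform, then $G$ is continuous and strictly increasing. The loss is then continuous and strictly proper. ∎

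## B Proof of Theorem 2

A *split* is an ordered pair $(\sigma,\rho)$ of distributions whose supports partition $[L]$. It defines the line $m(t)=t\sigma+(1-t)\rho$ for $t\in(0,1)$.

For any two splits, some channel maps the first to the second. Hence whether $(m(x),m(z))$ is rejected depends only on $(x,z)$, and we say that $(x,z)$ is rejected. The channel with columns $\sigma$ on $\operatorname{supp}\sigma$ and $\rho$ on $\operatorname{supp}\rho$ also shows that

$$
(x,z)\text{ rejected},\quad p(\operatorname{supp}\sigma)=x,\quad q(\operatorname{supp}\sigma)=z\quad\Longrightarrow\quad R(p,q)\ge c. \tag{6}
$$

Some $(x,z)$ with $x>z$ is rejected. To see this, take a rejected pair $(p,q)$ and extend the segment joining it slightly at both ends. The channel that sends $\sigma$ and $\rho$ to the two new endpoints maps some $(m(x),m(z))$ with $x>z$ to $(p,q)$.

Let $a>0$ be the supremum of all $z$ such that $(x,z)$ is rejected for some $x>z$. By (F3), every $z<a$ has this property. By (F2), the corresponding values of $x$ form an interval $[T(z),1)$, and for every split

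$$
R(m(T(z)),m(z))=c,\qquad R(m(x),m(z))>c\quad\text{for }x>T(z). \tag{7}
$$

Put $J=(0,a)\cup T((0,a))$. In Steps 1–4 we take $L=3$, and $e_l$ denotes the point mass at label $l$.

**Step 1: the loss depends on ratios.** Let $\{i,j,l\}=\{1,2,3\}$, and let $n(t)$ be either $t$ or $1-t$. For each $s\in(0,1)$,

$$
m_s(t)=n(t)\big(se_i+(1-s)e_j\big)+(1-n(t))\,e_l
$$

is the line of a split. Fix $z<a$ and let $x=T(z)$. By (6), (7) and properness,

$$
R(m_{s'}(x),m_s(z))\ge c,\qquad R(m_{s'}(z),m_s(z))\ge0,
$$

with equality in both when $s'=s$. Thus $(\ell_i-\ell_j)(m_s(z))$ is a supergradient at $s$ of both concave functions

$$
s\mapsto H(m_s(x))/n(x)\qquad\text{and}\qquad s\mapsto H(m_s(z))/n(z).
$$

Their derivatives agree almost everywhere, so they differ by a constant. Now fix $s$ and write $g(t)=H(m_s(t))-H(m_{1/2}(t))$. We have shown that

$$
g(x)/n(x)=g(z)/n(z). \tag{8}
$$

For all but countably many $z$, both terms of $g$ are differentiable at $z$. Subtracting the equalities (7) for $m_s$ and $m_{1/2}$ then gives $g(x)=g(z)+(x-z)g'(z)$. Since $n$ is affine, this and (8) give $(g/n)'(z)=0$. The function $g/n$ is locally Lipschitz, so it is constant on $(0,a)$. By (8), it is constant on $J$. Therefore

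$$
H(m_s(t))=H(m_{1/2}(t))+n(t)\,U(s)\qquad(t\in J)
$$

for a concave function $U$.

Differentiating in $s$ gives the following at points where $H$ is differentiable. On each of the sets $\{q_i+q_j\in J\}$ and $\{q_l\in J\}$, the difference $\ell_i(q)-\ell_j(q)$ is a monotone function of $q_i/q_j$.

**Step 2: the Bayes risk near a vertex.** Suppose $(0,w)\subseteq J$, and let $C_w=\{q\in\triangle_3:q_1+q_2<w\}$. We claim that

$$
H=k\cdot\mathrm{Ent}+\langle b,\cdot\rangle\quad\text{on }C_w,\quad\text{for some }k\ge0,\ b\in\mathbb R^3. \tag{9}
$$

On $C_w$, all of $q_1$, $q_2$ and $q_1+q_2$ lie in $J$. Use the coordinates $u=\log(q_1/q_3)$ and $v=\log(q_2/q_3)$. By Step 1, there are monotone functions $h_0,h_1,h_2$ such that, almost everywhere on $C_w$,

$$
\ell_1-\ell_3=h_1(u),\qquad \ell_2-\ell_3=h_2(v),\qquad h_0(u-v)=h_1(u)-h_2(v).
$$

The last identity is Pexider's equation. Applying $\partial_u\partial_v$ in the sense of distributions gives $h_0''(u-v)=0$. Since $u-v$ takes every real value on $C_w$, the function $h_0$ is affine, with slope $-k$ say.

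Applying $\partial_u$ and $\partial_v$ separately gives $h_1'(u)=h_2'(v)=-k$ on $C_w$. So the locally Lipschitz function $H-k\cdot\mathrm{Ent}$ has an almost everywhere constant gradient on $C_w$, and it is affine there. Concavity of $H$ gives $k\ge0$.

**Step 3: $k$ is positive.** Apply (9) with $w=a$, and suppose that $k=0$. Then $\ell$ is constant on $C_a$, so $D(p)=R(p,q)$ does not depend on $q\in C_a$. Fix $z<a$ and let $x=T(z)$.

Applying (7) to all splits $(\sigma,e_3)$ shows that $D(p)>c$ whenever $p_1+p_2>x$. Now take a split $(e_1,\rho)$ with $\rho_2$ small enough that $m(z)\in C_a$. By (7), the point $p=m(x)$ has $D(p)=c$. But $p_1+p_2=x+(1-x)\rho_2>x$, a contradiction.

**Step 4: extension to the simplex.** Let $w\in[a,1]$ be maximal with $(0,w)\subseteq J$, and suppose that $w<1$. By Steps 2 and 3, equation (9) holds on $C_w$ with $k>0$. Along a split $(\sigma,e_3)$, the function in (F3) is therefore $G(z)=k\log\frac z{1-z}+\text{const}$ for $z<w$.

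For $x\in[w,1)$, the map $z\mapsto R(m(x),m(z))$ is continuous on $(0,w)$ and tends to $\infty$ as $z\to0$. As $z\uparrow w$, it tends to $\int_w^x(G(t)-G(w-))\,\mathrm dt$. This limit is less than $c$ for all $x$ in some interval $[w,w+\delta)$.

Each such $x$ thus satisfies $R(m(x),m(z))=c$ for some $z<w$. Increasing $x$ makes this regret exceed $c$, and by continuity it still does after a small increase of $z$. Hence $z<a$ and $x=T(z)\in J$. This contradicts the maximality of $w$.

So (9) holds on all of $\triangle_3$, and (F1) gives $\ell_y(q)=-k\log q_y+b_y$.

**Step 5: more labels.** Let $V$ be an $L\times3$ column-stochastic matrix whose column supports partition $[L]$. Let $\Pi$ be the matrix that merges each block into one label, so $\Pi V$ is the identity. The loss $q\mapsto V^\top\ell(Vq)$ on $\triangle_3$ is proper, with regret $R(Vp,Vq)$.

Its Chow's Rule at cost $c$ is monotone, since $VW\Pi$ is a channel whenever $W$ is. It rejects some pair, since $V$ maps splits to splits. By the case $L=3$, we have $R(Vp,Vq)=k\cdot\mathrm{KL}(p\|q)$ for some $k>0$. Equation (7) shows that $k$ does not depend on $V$.

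As $\mathrm{Ent}(Vp)-\mathrm{Ent}(p)$ is linear in $p$, the function $\Phi=H-k\cdot\mathrm{Ent}$ is affine on every triangle $V\triangle_3$. Extend $\Phi$ to $(0,\infty)^L$ by homogeneity of degree one. Every axis-parallel half-line lies in the cone over such a triangle, obtained by taking that coordinate as one block.

So $\Phi$ is affine in each coordinate separately, and is therefore a polynomial. Being homogeneous of degree one, it is linear. The theorem follows from (F1). ∎

## C Proof of Corollary 1

Hölder's inequality gives $\sum_jW_{yj}\,p_j^\beta q_j^{1-\beta}\le(Wp)_y^\beta(Wq)_y^{1-\beta}$. Summing over $y$ shows that $r_{\mathrm B}(\cdot\,;\kappa)$ is monotone. It rejects some pair because $\mathrm B$ is unbounded. By Theorem 2, a realizing loss would have regret $k\cdot\mathrm{KL}$ with $k>0$.

Fix $p\in\triangle_L$ with $p_1>1-\varepsilon$, and let $q\to e_1$. Then $\mathrm B(p\|q)\to-\beta\log p_1<\kappa$, while $\mathrm{KL}(p\|q)\to\infty$. So the KL divergence is unbounded on accepted pairs, a contradiction. ∎

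## D Proof of Theorem 3

Recall that $N\varepsilon<1\le(N+1)\varepsilon$ and $e^{-\kappa}=(1-\varepsilon)^\beta$.

### Upper bound

Let $A>2$ be a constant, to be chosen independently of $L$, and put $\Lambda=\frac1N\log L+2A$. Define

$$
g(t)=\sum_{i=1}^N\min\Big\{1,\max\Big\{0,\frac{\log t+i\Lambda}{A}\Big\}\Big\}.
$$

As a function of $\log t$, this rises by $1$ on each of the $N$ disjoint intervals $[-i\Lambda,-i\Lambda+A]$, and is constant elsewhere. Consider the loss

$$
\ell_y(q)=-g(q_y)+\sum_j\Big(q_j\,g(q_j)-\int_0^{q_j}g(t)\,\mathrm dt\Big).
$$

Its regret is $R(p,q)=\sum_yd_y$, where $d_y=\int_{q_y}^{p_y}(g(t)-g(q_y))\,\mathrm dt\ge0$. So it is proper.

**Pairs with $\mathrm B<\kappa$.** We have $|g(t)-g(z)|\le\min\{N,|\log(t/z)|/A\}$. Hence:

- if $p_y\le q_y$, then $d_y\le q_y/A$;
- if $q_y<p_y\le Aq_y$, then $d_y\le p_y(\log A)/A$;
- if $y\in E:=\{y:p_y>Aq_y\}$, then $d_y\le Np_y$.

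Summing gives $R(p,q)\le N\,p(E)+(1+\log A)/A$. Since $q(E)\le1/A$, Hölder's inequality on $E$ and on its complement gives

$$
(1-\varepsilon)^\beta<\mathrm{BC}(p\|q)\le A^{-1/\lambda}+(1-p(E))^\beta.
$$

Therefore $R(p,q)\le N\varepsilon+o(1)$ as $A\to\infty$, uniformly in $L$, $p$ and $q$.

**Pairs with $\mathrm B\ge K$**, where $K=(\Lambda+2A)/\lambda+\log A$. Call a label $y$ *good* if

$$
p_y\ge\frac1{AL}\qquad\text{and}\qquad q_y\le e^{-\Lambda-2A}\,p_y.
$$

The labels that fail the first condition have $p$-mass at most $1/A$. Those that fail the second satisfy $p_y\le e^{(\Lambda+2A)/\lambda}p_y^\beta q_y^{1-\beta}$, so their $p$-mass is at most $e^{(\Lambda+2A)/\lambda-K}=1/A$.

For a good label, let $u=\log(p_y/A)<0$. Then $u\ge-\log L-2\log A\ge-N\Lambda+A$. Take the least $i\in[N]$ with $-i\Lambda+A\le u$. By minimality (or by $u<0$ if $i=1$),

$$
-i\Lambda>u-\Lambda-A\ge\log q_y.
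$$

So the whole $i$-th step lies between $\log q_y$ and $u$. Thus $g(t)-g(q_y)\ge1$ on $[p_y/A,p_y]$, and $d_y\ge(1-1/A)p_y$. Summing over the good labels gives $R(p,q)\ge(1-1/A)(1-2/A)$.

Take $c=(1+N\varepsilon)/2$, which lies strictly between $N\varepsilon$ and $1$. For $A$ large enough in terms of $\lambda$ and $\kappa$, the two estimates give (3) with $K=\frac{\log L}{\lambda N}+O(1)$.

### Lower bound

Suppose that (3) holds, and let $L$ be large in terms of $\lambda$ and $\kappa$.

**Reductions.** Averaging the loss over all permutations of the labels preserves properness and (3). So we may assume that $\ell$ is permutation-equivariant. Then $H$ is symmetric, and $q_i=q_j$ implies $\ell_i(q)=\ell_j(q)$.

Below we apply the implications

$$
\mathrm{BC}>e^{-\kappa}\ \Rightarrow\ R<c,\qquad \mathrm{BC}<e^{-K}\ \Rightarrow\ R\ge c \tag{10}
$$

to finitely many pairs in the closed simplex, none of which depends on the loss. To justify this, let $W_\eta$ be the channel $p\mapsto(1-\eta)p+\eta\mathbf 1/L$, and replace $\ell$ by $q\mapsto W_\eta^\top\ell(W_\eta q)$. This loss is finite, proper and equivariant on the closed simplex, with regret $R(W_\eta p,W_\eta q)$. Since $\mathrm{BC}$ is continuous, (10) holds on our finitely many pairs once $\eta>0$ is small enough.

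Put $s=L^{-1/\beta}$, $\gamma=1-\varepsilon(1-s)$ and $n=\lfloor L/4\rfloor$. Let $q$ be the geometric distribution with $q_j\propto\gamma^{j}$ for $j\le n$ and $q_j=0$ otherwise. As $s\le\frac12$, we have $q_j\le(1-\varepsilon/2)^{j-1}$. Let $\zeta$ be the common value of $\ell_y(q)$ for $y>n$. We bound $\zeta-H(q)$ from both sides.

**One accepted pair.** The distribution

$$
p=\gamma q+q_1e_{n+1}-\gamma q_ne_n
$$

is a permutation of $q$, so $H(p)=H(q)$. Note that $q_1-\gamma q_n=1-\gamma$. Swapping coordinates $n$ and $n+1$ of $q$ gives a posterior at which $q$ has regret $q_n(\zeta-\ell_n(q))$, so $\ell_n(q)\le\zeta$. Hence

$$
R(p,q)=(\gamma-1)H(q)+q_1\zeta-\gamma q_n\ell_n(q)\ \ge\ (1-\gamma)(\zeta-H(q)).
$$

On the other hand,

$$
\mathrm{BC}(p\|q)=\gamma^\beta(1-q_n)\ge e^{-\kappa}(1+\varepsilon s)^\beta(1-q_n)>e^{-\kappa},
$$

because $q_n$ is exponentially small in $L$ and $s$ is only polynomially small. By (10),

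$$
(1-s)(\zeta-H(q))<c/\varepsilon. \tag{11}
$$

**A chain of distant pairs.** Let $M=\frac12(L/4)^{1/N}$ and $M_j=\lceil M/j^2\rceil$. Since $\lceil t\rceil\le\max\{1,2t\}$,

$$
\sum_{j\le n}M_j^N\le n+2(2M)^N\le \tfrac34L\le L-n.
$$

So we can choose nested sets $\{j\}=S_j^0\subseteq\dots\subseteq S_j^N\subseteq[L]$ with $|S_j^i|=M_j^{\,i}$, such that $S_1^N,\dots,S_n^N$ are disjoint. Let $q^{(i)}$ spread each mass $q_j$ uniformly over $S_j^i$, so that $q^{(0)}=q$. By the same count, there is a permutation $q'$ of $q^{(N)}$ supported outside $[n]$.

The vector $\ell(q^{(i)})$ is constant on each set $S_j^i$, and $q^{(i-1)}$ and $q^{(i)}$ give that set the same mass. Therefore

$$
R(q^{(i-1)},q^{(i)})=H(q^{(i)})-H(q^{(i-1)})\quad(1\le i\le N),\qquad R(q',q)=\zeta-H(q^{(N)}).
$$

These $N+1$ regrets sum to $\zeta-H(q)$. Moreover $\mathrm{BC}(q'\|q)=0$, and

$$
\mathrm{BC}(q^{(i-1)}\|q^{(i)})=\sum_{j\le n}q_jM_j^{-1/\lambda}\le M^{-1/\lambda}\sum_{j\ge1}j^2(1-\varepsilon/2)^{j-1}=C\,L^{-1/(\lambda N)},
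$$

where $C$ depends only on $\lambda$ and $\kappa$.

Suppose that $e^{-K}>C\,L^{-1/(\lambda N)}+1/L$, and let $(P,Q)$ be any of these $N+1$ pairs. By subadditivity of $t\mapsto t^\beta$,

$$
\mathrm{BC}\big((1-s)P+sQ\,\big\|\,Q\big)\le\mathrm{BC}(P\|Q)+s^\beta<e^{-K}.
$$

Then (10) and (F2) give $(1-s)R(P,Q)\ge c$. Summing over the pairs,

$$
(1-s)(\zeta-H(q))\ge(N+1)\,c\ge c/\varepsilon,
$$

which contradicts (11). Hence $e^{-K}\le(C+1)L^{-1/(\lambda N)}$, that is,

$$
K\ge\frac{\log L}{\lambda N}-\log(C+1).\qquad∎
$$
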